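# The Price of Vectorization in High-Dimensional Tensor Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

Tensor classifiers rest on the premise that flattening an array into a vector wastes information. The existing minimax theory for sparse tensor discriminant analysis does not support this premise, because vector methods attain the same rate. We determine exactly what flattening costs when either the discriminant tensor or the mean difference may be the sparse object. Let the array have $p=dq$ entries, where $d$ is the length of its longest mode. The minimax excess misclassification risk is of order $\{s\log(ep/s)+d/q\}/n$. For classifiers that ignore the arrangement of the entries, it is of order $\{s\log(ep/s)+d\log(eq)\}/n$. For cubical arrays of order $M\ge2$ and fixed sparsity, the required sample size therefore rises from $\log p$ to $p^{1/M}\log p$. It does not rise to $p$, and the reason is a new rigidity theorem: a Kronecker covariance with arbitrarily shuffled variables is stably determined by its $d\times d$ principal submatrices. This theorem also gives the minimax rate for estimating such a covariance in operator norm.

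Keywords: Discriminant analysis; Kronecker covariance; minimax optimality; unknown permutation; vectorization

## 1. Introduction

An image, a multichannel recording or a table of gene expression over time can be analyzed in two ways. One can keep it as an array, or one can list its entries in a long vector and apply a general-purpose method. Much of tensor data analysis is motivated by the belief that the second route needs many more observations.

Tensor discriminant analysis (TDA) is a natural place to test this belief. Proposals include Hu et al. (2020), Li and Schonfeld (2014), Molstad and Rothman (2019), Pan, Mai and Zhang (2019), and Zhong and Suslick (2015). The probabilistic model for TDA differs from that of linear discriminant analysis (LDA) in one respect: the covariance is a Kronecker product, with one factor for each mode.

However, the available theory does not say what this structure is worth. Min and Mai obtained the minimax rate $s\log p/n$ when the discriminant tensor has $s$ nonzero entries. Cai and Zhang (2019) attain the same rate with a vector method and an unstructured covariance. Chen, Han and Li (2024) give optimal rates under a low-rank assumption, but these are driven by the constraint on the discriminant tensor and do not isolate the role of the covariance. Counting covariance parameters does not settle the matter either. Flattened data still have a Kronecker covariance up to a relabeling of the variables, and a vector method might discover it.

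We find the minimax excess risk both for arbitrary classifiers and for classifiers that treat the entries as an unordered list. Our parameter space contains the binary space of Min and Mai, together with the models whose mean difference is sparse. For a cubical array of order $M\geq2$ and fixed sparsity, the Bayes error can be approached uniformly if and only if $n$ is of larger order than the following quantities.

| Setting | Sample size |
|---|---|
| Kronecker covariance, array retained | $\log p$ |
| Kronecker covariance, array flattened | $p^{1/M}\log p$ |
| Unstructured covariance | $p$ |

Thus every vector method needs exponentially more data than a simple tensor method. There is even a single TDA distribution on which the tensor method is almost always right while every vector method is barely better than a coin. Yet the best vector method does far better than it could without the Kronecker structure. Proving this is the main difficulty, because the covariance can be dense and the arrangement of the entries need not be identifiable. Our bounds match up to constants for all array shapes and sample sizes.

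Section 2 describes the model and the classifiers. Section 3 states the upper and lower bounds, and Section 4 discusses their scope. All proofs are in the supplementary material that follows.

## 2. Background

### 2.1. Notation

Write $[k]=\{1,\dots,k\}$. A tensor of order $M$ is a vector indexed by $\mathcal I=[p_1]\times\cdots\times[p_M]$. We put the longest mode first and set
$$p=\prod_m p_m,\qquad d=p_1=\max_m p_m,\qquad q=p/d.$$
A mode-$m$ *fiber* is a subset of $\mathcal I$ obtained by fixing all coordinates except the $m$th. The matrix $\Sigma_1\otimes\cdots\otimes\Sigma_M$ has entries $\prod_m\Sigma_m(x_m,y_m)$ for $x,y\in\mathcal I$.

For tensors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ counts nonzero entries. The map $H_s$ keeps $s$ entries of largest magnitude and sets the others to zero. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and entrywise maximum norms. Constants in $\lesssim$ and $\gtrsim$ depend only on $M$ and on the constants $C_\lambda,c_\pi,C_\Delta$ introduced below.

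### 2.2. The Tensor Discriminant Analysis Model and Two Sparsity Assumptions

The binary TDA model is
$$\mathrm P(Y=k)=\pi_k,\qquad X\mid(Y=k)\sim N(\mu_k,\Sigma),\qquad \Sigma=\Sigma_1\otimes\cdots\otimes\Sigma_M .$$
Put $\delta=\mu_2-\mu_1$, $\mu=(\mu_1+\mu_2)/2$, $B=\Sigma^{-1}\delta$ and $\Delta^2=\langle B,\delta\rangle$. The Bayes rule assigns a new observation $Z$ to class 2 when
$$\ell(Z)=\log(\pi_2/\pi_1)+\langle B,Z-\mu\rangle>0.$$

Two sparsity assumptions are in common use, and neither implies the other (Mai, Zou and Yuan, 2012). Sparsity of $B$ says that few entries appear in the Bayes rule. Sparsity of $\delta$ says that few entries differ in distribution between the classes (Fan and Fan, 2008). In the second case the remaining entries can still be very useful, because they predict the noise in the differing ones. Molstad and Rothman (2019) combine sparse $\delta$ with sparse precision matrices. We allow either assumption and impose no sparsity on the $\Sigma_m$ or their inverses.

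For a constant $C_\lambda>1$, let $\mathcal K$ be the set of Kronecker products whose factors have all eigenvalues in $[C_\lambda^{-1},C_\lambda]$. Its shuffled version is
$$\mathcal K^*=\{\Pi\Sigma\Pi^T:\ \Sigma\in\mathcal K,\ \Pi\text{ a }p\times p\text{ permutation matrix}\}.$$
These permutations act on all $p$ entries and need not respect the modes.

### 2.3. Vectorized Classifiers

A classifier is a possibly randomized function of an i.i.d. sample $\{Y^i,X^i\}_{i=1}^n$ and a new observation $Z$. We call it *vectorized* if the law of its output does not change when one permutation of the $p$ entries is applied to all of $X^1,\dots,X^n,Z$.

This covers sparse LDA, penalized logistic regression, plug-in rules based on the graphical lasso, random forests, and fully connected networks with i.i.d. initialization. A vectorized classifier may know the model, the sparsity and the dimensions $p_1,\dots,p_M$, and it may use unlimited computation. It lacks only the position of each entry in the array. Describing a class of methods by a symmetry follows Ng (2004) and Li, Zhang and Arora (2021).

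### 2.4. The Estimators

Let $n_k$ and $\overline X_k$ be the size and sample mean of class $k$, and let $S$ be the pooled sample covariance. Put $\overline\delta=\overline X_2-\overline X_1$ and $\overline\mu=(\overline X_1+\overline X_2)/2$.

When the array is retained, let $\widehat\Sigma_m$ be the average of the submatrices $S_{FF}$ over the mode-$m$ fibers $F$, and set
$$\widehat\Sigma^{\rm ten}=\{\operatorname{tr}(S)/p\}^{1-M}\ \widehat\Sigma_1\otimes\cdots\otimes\widehat\Sigma_M .$$
This is the partial trace estimator (Linton and Tang, 2019; McCormack and Hoff, 2023), a rescaling of the estimator used by Min and Mai.

When the array is flattened, define a norm on symmetric matrices by
$$\|D\|_{\rm loc}=\max_{|J|=d}\|D_{JJ}\|+\gamma\|D\|_{\max},\qquad \gamma=\min(\sqrt d,q),$$
and set
$$\widehat\Sigma^{\rm vec}\in\arg\min_{\Sigma'\in\mathcal K^*}\|S-\Sigma'\|_{\rm loc}. \tag{2.1}$$

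Given either estimate $\widehat\Sigma$, let $\widehat\delta$ be whichever of
$$H_s(\overline\delta)\qquad\text{and}\qquad\widehat\Sigma H_s(\widehat\Sigma^{-1}\overline\delta)\tag{2.2}$$
is closer to $\overline\delta$, and put $\widehat B=\widehat\Sigma^{-1}\widehat\delta$. We assign $Z$ to class 2 when
$$\widehat\ell(Z)=\log(n_2/n_1)+\langle\widehat B,Z-\overline\mu\rangle>0,$$
and to class 1 otherwise or if any of these quantities is undefined. This gives classifiers $\widehat C^{\rm ten}$ and $\widehat C^{\rm vec}$. For the latter we first apply a uniformly random permutation to the entries, so that it is vectorized however ties are broken.

## 3. Main Results

### 3.1. Parameter Space and the Excess Misclassification Risk

Fix $c_\pi\in(0,1/2]$ and $C_\Delta>0$. For $2\le s\le p$, define
$$\mathcal G=\big\{\theta=(\pi_1,\pi_2,\mu_1,\mu_2,\Sigma):\ \Sigma\in\mathcal K,\ \pi_k\ge c_\pi,\ C_\Delta\le\Delta\le3C_\Delta,\ \min(\|B\|_0,\|\delta\|_0)\le s\big\}.$$
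The part of $\mathcal G$ with $\|B\|_0\le s$ is the binary parameter space of Min and Mai. Let $R_{\rm opt}(\theta)$ be the Bayes error. The excess risk of a classifier is
$$\mathcal E_\theta(\widehat C)=\mathrm P_\theta\{\widehat C(Z)\neq{\rm label}(Z)\}-R_{\rm opt}(\theta),$$
where the probability includes the training sample.

Define $\mathcal G^*$ in the same way, with $\mathcal K^*$ in place of $\mathcal K$. Permuting the entries does not change the risk of a vectorized classifier, so
$$\sup_{\mathcal G}\mathcal E_\theta(\widehat C)=\sup_{\mathcal G^*}\mathcal E_\theta(\widehat C)\qquad\text{for every vectorized }\widehat C. \tag{3.1}$$

### 3.2. Upper Bound

Our first result is deterministic. It says that two shuffled Kronecker covariances that are close on small submatrices are close as operators, even if the two shuffles are unrelated.

**Theorem 3.1.** *For all $\Sigma,\Sigma'\in\mathcal K^*$,*
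$$\|\Sigma-\Sigma'\|\le C\,\|\Sigma-\Sigma'\|_{\rm loc},$$
*where $C$ depends only on $M$ and $C_\lambda$.*

**Theorem 3.2.** *The following bounds hold for all $n\geq 1$ and all dimensions.*

(i) *(Shuffled covariance) Let $S=n^{-1}\sum_iX^i(X^i)^T$ for independent $X^i\sim N(0,\Sigma)$. The estimator (2.1) satisfies*
$$\sup_{\Sigma\in\mathcal K^*}\mathrm E\|\widehat\Sigma^{\rm vec}-\Sigma\|^2\lesssim\min\Big\{1,\frac{d\log(eq)}n\Big\}.$$

(ii) *(Tensor classifier)*
$$\sup_{\theta\in\mathcal G}\mathcal E_\theta(\widehat C^{\rm ten})\lesssim\min\Big\{1,\frac{s\log(ep/s)+d/q}n\Big\}.$$

(iii) *(Vectorized classifier)*
$$\sup_{\theta\in\mathcal G}\mathcal E_\theta(\widehat C^{\rm vec})\lesssim\min\Big\{1,\frac{s\log(ep/s)+d\log(eq)}n\Big\}.$$

**Remark 1.** Kronecker covariance estimation is well understood when the arrangement is known, even without eigenvalue bounds (Franks et al., 2021; He and Cheng, 2026). We know of no earlier minimax result for $\mathcal K^*$, and the usual tools do not give part (i). A union bound over arrangements costs $\log p!\asymp p\log p$. Thresholding (Bickel and Levina, 2008) also fails. In a cubical array whose factors have off-diagonal entries of size $d^{-1/2}$, a fixed share of the squared length of every row of $\Sigma$ lies in entries of size $p^{-1/2}$. These are below the noise level whenever $n\ll p$. Theorem 3.1 shows that they are determined by the part of $\Sigma$ that can be seen.

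**Remark 2.** The proof of Theorem 3.1 uses the fact that $\log\Sigma$ is supported on fibers; see Battey (2019) for sparsity on the logarithmic scale. Its combinatorial step is inspired by the convexity of fibers in product graphs (Hammack, Imrich and Klavžar, 2011), by gated sets (Dress and Scharlau, 1987), and by the uniqueness of orthogonal decompositions of lattices (Eichler, 1952). Work on approximate graph products, such as Brakensiek and Davies (2022), seeks to recover factors after edges are altered. Our bound needs no identifiability and no minimum size for nonzero correlations.

**Remark 3.** The shape of the array need not be known. With $\gamma=\sqrt d$, the proof of Theorem 3.1 applies to two different shapes, each having at most $M$ modes of length at most $d$. Minimizing over all such shapes in (2.1) gives parts (i) and (iii) with $d\log(ep)$ in place of $d\log(eq)$.

### 3.3. Lower Bound

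**Theorem 3.3.** *The following bounds hold for all $n\geq1$ and all dimensions.*

(i) *(Shuffled covariance) For estimators based on $n$ independent $N(0,\Sigma)$ observations,*
$$\inf_{\widehat\Sigma}\sup_{\Sigma\in\mathcal K^*}\mathrm E\|\widehat\Sigma-\Sigma\|^2\gtrsim\min\Big\{1,\frac{d\log(eq)}n\Big\}.$$

(ii) *(All classifiers)*
$$\inf_{\widehat C}\sup_{\theta\in\mathcal G}\mathcal E_\theta(\widehat C)\gtrsim\min\Big\{1,\frac{s\log(ep/s)+d/q}n\Big\}.$$

(iii) *(Vectorized classifiers)*
$$\inf_{\widehat C\ {\rm vectorized}}\ \sup_{\theta\in\mathcal G}\mathcal E_\theta(\widehat C)\gtrsim\min\Big\{1,\frac{s\log(ep/s)+d\log(eq)}n\Big\}.$$

Hence all three rates in Theorem 3.2 are optimal. Taking $M=1$ gives the rate $\min(1,p/n)$ for an unstructured covariance. The unknown covariance therefore costs $d/q$ observations with the array, $d\log(eq)$ after flattening, and $dq$ without Kronecker structure. This yields the table in the introduction.

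The next result shows that the loss from flattening can be almost total, and that it occurs at one explicit distribution. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.4.** *Let $d\ge3$, $q\ge2$ and $b,h>0$. There is a TDA distribution with equal priors, $\|\delta\|_0=1$, $\Delta=h$, and all factor eigenvalues in $[(1+b)^{-2},(1+b)^2]$, for which the following holds. If*
$$1\le n\le\frac{\lfloor (d-1)/2\rfloor\log q}{4\log(1+b^2)},$$
*then every vectorized classifier has misclassification probability at least*
$$\Phi\Big(-\frac{h}{2\sqrt{1+b^2}}\Big)-2\Big\{\frac{\log(1+b^2)}{\sqrt q\,\log q}\Big\}^{1/2}.$$

The Bayes error here is $\Phi(-h/2)$. Fix $h$ large and $b$ much larger, and consider growing cubical arrays with $\log p\ll n\ll p^{1/M}\log p$. By Theorem 3.2(ii), the error of $\widehat C^{\rm ten}$ is eventually below $1\%$. By Theorem 3.4, the error of every vectorized classifier is eventually above $49\%$.

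## 4. Discussion

The value of keeping the array depends on what is assumed to be sparse. If the discriminant tensor is sparse, the results of Min and Mai and of Cai and Zhang (2019) show that flattening does not change the rate. If a sparse mean difference is also allowed, flattening replaces the term $d/q$ by $d\log(eq)$, and this is the entire loss.

Our results concern two Gaussian classes, fixed order, bounded eigenvalues and bounded separation. We have not optimized the dependence of the constants on $M$. The rates are worst-case rates, and particular covariances can be cheaper to learn after flattening. The classifier $\widehat C^{\rm ten}$ is explicit and runs in polynomial time. In contrast, (2.1) is a combinatorial search whose purpose is to identify the statistical limit of vector methods. We do not know whether a polynomial-time vectorized classifier attains that limit.

## Supplementary Material

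### A. Proof of Theorem 3.1

**Reduction to correlation matrices.** Let $W=\operatorname{diag}(\Sigma)^{-1/2}$ and $\Gamma=W\Sigma W$, and define $W',\Gamma'$ likewise. Since $\|W-W'\|\lesssim\|\Sigma-\Sigma'\|_{\max}$,
$$\Gamma-\Gamma'=W(\Sigma-\Sigma')W+E,\qquad\|E\|\lesssim\|\Sigma-\Sigma'\|_{\max}.$$
As $\gamma\ge1$, it suffices to prove the theorem for $\Gamma$ and $\Gamma'$.

The index set carries two coordinate systems, $x\mapsto(x_1,\dots,x_M)$ and $x\mapsto(x^1,\dots,x^M)$, such that
$$\Gamma(x,y)=\prod_m\Gamma_m(x_m,y_m),\qquad\Gamma'(x,y)=\prod_l\Gamma'_l(x^l,y^l).$$
The factors are correlation matrices with eigenvalues in $[\kappa^{-1},\kappa]$, where $\kappa=C_\lambda^2$. By considering their $2\times2$ principal submatrices, we see that all off-diagonal entries of $\Gamma$ and $\Gamma'$ have magnitude at most $\beta=1-\kappa^{-1}$. Put
$$D=\Gamma-\Gamma',\qquad\epsilon=\max_{|J|=d}\|D_{JJ}\|,\qquad\tau=\|D\|_{\max},\qquad\eta=\epsilon+\gamma\tau.$$
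We must show $\|D\|\lesssim\eta$. Since $\|D\|\lesssim1$, we may assume $\eta\le1$.

We use Schur's inequality: if $H$ is positive semidefinite with unit diagonal, then $\|H\circ T\|\le\|T\|$ for every $T$, where $\circ$ is the entrywise product (Horn and Johnson, 1991, Section 5.5).

Let $\mathcal P_m$ keep the entries $(x,y)$ for which $x,y$ lie in a common mode-$m$ fiber of the first system, and set the others to zero. Define $\mathcal P'_l$ in the same way for the second system. These maps commute and are contractions in operator norm. Fibers have at most $d$ points, so $\|\mathcal P_mD\|,\|\mathcal P'_lD\|\le\epsilon$. Set
$$A_m=\mathcal P_m\Gamma,\qquad A'_l=\mathcal P'_l\Gamma'.$$
In the first system, $A_m=I\otimes\cdots\otimes\Gamma_m\otimes\cdots\otimes I$. Thus the $A_m$ commute and have product $\Gamma$. Likewise the $A'_l$ commute and have product $\Gamma'$.

**Comparing one fiber with the other system.** Fix a mode-$m$ fiber $F$ of the first system. For any point $y$, let $\bar y$ be the point of $F$ with $\bar y_m=y_m$. Then
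$$\Gamma(x,y)=\Gamma(x,\bar y)\,\Gamma(\bar y,y)\qquad(x\in F).\tag{A.1}$$
For $U\subseteq[M]$, write $x\sim_Uy$ if $x^l=y^l$ for all $l\notin U$, and let
$$F_U=\{y:\ y\sim_U\bar y\}.$$
Note that $F_\emptyset=F$, and that $F_U\cap F_V=F$ when $U$ and $V$ are disjoint. Let $I_J$ denote the coordinate projection onto a set $J$.

**Lemma A.1.** *Let $t=2\tau/(1-\beta)$. If $x\in F$, $x\sim_Uy$ and $y\notin F_U$, then $|\Gamma(x,y)|\le t$.*

*Proof.* For any points $a,b,a',b'$,
$$|\Gamma(a,b)|>t\ \text{ and }\ |\Gamma'(a,b)|\le\beta|\Gamma'(a',b')|\quad\Longrightarrow\quad|\Gamma(a',b')|>|\Gamma(a,b)|.\tag{A.2}$$
Indeed, $|\Gamma(a',b')|\ge(|\Gamma(a,b)|-\tau)/\beta-\tau$, which exceeds $|\Gamma(a,b)|$ by the choice of $t$.

Suppose the lemma fails, and choose a counterexample $(x,y,U)$ with $|\Gamma(x,y)|$ maximal. By (A.1), both $|\Gamma(x,\bar y)|$ and $|\Gamma(y,\bar y)|$ are at least $|\Gamma(x,y)|>t$. Define a point $u$ by
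$$u^l=\bar y^{\,l}\quad(l\in U),\qquad u^l=y^l=x^l\quad(l\notin U).$$
Then $u\ne\bar y$ because $y\notin F_U$. Moreover,
$$\Gamma'(y,\bar y)=\Gamma'(y,u)\Gamma'(u,\bar y),\qquad\Gamma'(x,\bar y)=\Gamma'(x,u)\Gamma'(u,\bar y).$$
The first identity and (A.2) give $|\Gamma(y,u)|>|\Gamma(y,\bar y)|$. By (A.1), $u\notin F$, and in particular $u\ne x$.

Both factors in the second identity therefore have magnitude at most $\beta$. By (A.2), both $|\Gamma(x,u)|$ and $|\Gamma(\bar y,u)|$ exceed $|\Gamma(x,\bar y)|\ge|\Gamma(x,y)|$. We have $x\sim_Uu$ and $\bar y\sim_{U^c}u$. Maximality now forces $u\in F_U\cap F_{U^c}=F$, a contradiction. ∎

The next lemma controls correlations that may be tiny individually but large as an operator.

**Lemma A.2.** *If $U$, $V$ and $\{l\}$ are pairwise disjoint, then $T=I_{F_U\setminus F}\,A'_l\,I_{F_V}$ satisfies $\|T\|\lesssim\epsilon$.*

*Proof.* Put $\rho_y=\Gamma'(y,\bar y)$ and $H(y,z)=\prod_{k\ne m}\Gamma_k(y_k,z_k)$. The matrix $H$ is positive semidefinite with unit diagonal, and $\Gamma(y,z)=H(y,z)\Gamma(\bar y,\bar z)$.

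Let $y\in F_U\setminus F$ and $z\in F_V$ satisfy $y\sim_{\{l\}}z$. The three steps of the path $\bar y,y,z,\bar z$ change disjoint sets of coordinates in the second system. Hence $\Gamma'(\bar y,\bar z)=\rho_y\Gamma'(y,z)\rho_z$. It follows that
$$\Gamma'(y,z)=\rho_yH(y,z)\Gamma'(y,z)\rho_z+G(y,z)-D(y,z),$$
where $G(y,z)=H(y,z)D(\bar y,\bar z)$. In matrix form,
$$T=I_{F_U\setminus F}\operatorname{diag}(\rho)\,(H\circ T)\operatorname{diag}(\rho)+I_{F_U\setminus F}\,\mathcal P'_l(G-D)\,I_{F_V}.$$
We have $|\rho_y|\le\beta$ outside $F$ and $|\rho_y|\le1$ everywhere. By Schur's inequality, the first term has norm at most $\beta\|T\|$.

In the first system, $G$ is the Kronecker product of $D_{FF}$ and the $\Gamma_k$ with $k\ne m$. So $\|G\|\le\kappa^{M-1}\epsilon$, and therefore $(1-\beta)\|T\|\le(\kappa^{M-1}+1)\epsilon$. ∎

**Lemma A.3.** *For distinct $l_1,\dots,l_k$,*
$$\big\|I_FA'_{l_1}A'_{l_2}\cdots A'_{l_k}I_F-I_FA'_{l_1}I_FA'_{l_2}I_F\cdots I_FA'_{l_k}I_F\big\|\lesssim\eta.$$

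*Proof.* Put $U_j=\{l_1,\dots,l_j\}$ and $V_j=\{l_{j+1},\dots,l_k\}$. For each $1\le j<k$, partition the index set into four sets:
$$F,\qquad L_j=F_{U_j}\setminus F,\qquad R_j=F_{V_j}\setminus F,\qquad N_j=(F_{U_j}\cup F_{V_j})^c.$$
Insert the sum of the four projections after $A'_{l_j}$. This expands the first product into $4^{k-1}$ terms
$$I_{J_0}A'_{l_1}I_{J_1}\cdots I_{J_{k-1}}A'_{l_k}I_{J_k},\qquad J_0=J_k=F.$$
The term with every $J_j=F$ is the second product. Each other term falls under at least one of three cases.

*Case 1: some $J_j=L_j$.* Take the last such $j$, and suppose that no $J_i$ equals $N_i$, since otherwise Case 3 applies. Then $J_{j+1}\subseteq F_{V_{j+1}}$. Lemma A.2 bounds the factor $I_{J_j}A'_{l_{j+1}}I_{J_{j+1}}$ by a multiple of $\epsilon$. All other factors have bounded norm.

*Case 2: every $J_j$ is $F$ or $R_j$.* Take the first $j$ with $J_j=R_j$. Then $J_{j-1}=F$. Lemma A.2, with $U=V_j$ and $V=\emptyset$, bounds the transpose of the factor $I_FA'_{l_j}I_{R_j}$.

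*Case 3: some $J_j=N_j$.* Write the term as $T_1T_2$, where $T_1$ ends and $T_2$ begins with $I_{N_j}$. The modes $l_1,\dots,l_k$ are distinct, so a path that changes them in this order is determined by its endpoints.

Every nonzero entry of $T_1$ therefore equals $\Gamma'(x,y)$ for some $x\in F$ and $y\in N_j$ with $x\sim_{U_j}y$. By Lemma A.1, it has magnitude at most $t+\tau\lesssim\tau$. The same holds for $T_2$, using $V_j$. By uniqueness of paths, each nonzero entry of $T_1T_2$ is a single product of two such entries. Since $T_1T_2$ is supported on $F\times F$, we get $\|T_1T_2\|\lesssim d\tau^2$.

Also, one of $U_j,V_j$ omits mode 1. The corresponding factor has at most $q$ nonzero entries in each row and column, so its norm is $\lesssim q\tau$. The other factor has bounded norm. Thus
$$\|T_1T_2\|\lesssim\min(d\tau^2,q\tau)\le\gamma\tau,$$
where the last step uses $\gamma\tau\le1$. ∎

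**Conclusion of the proof.** Put $A_{ml}=\mathcal P_mA'_l$. Its eigenvalues lie in $[\kappa^{-1},\kappa]$. Applying Lemma A.3 to every mode-$m$ fiber gives
$$\|\mathcal P_m(A'_{l_1}\cdots A'_{l_k})-A_{ml_1}\cdots A_{ml_k}\|\lesssim\eta.$$
Use this with $k=2$ in both orders, and then with $k=M$. Since the $A'_l$ commute and $\|A_m-\mathcal P_m\Gamma'\|\le\epsilon$, we obtain
$$\|[A_{ml},A_{ml'}]\|\lesssim\eta,\qquad\|A_m-A_{m1}\cdots A_{mM}\|\lesssim\eta,\tag{A.3}$$
where $[X,Y]=XY-YX$.

If $X,Y$ are symmetric with eigenvalues at least $a>0$, then
$$\|\log X-\log Y\|\le a^{-1}\|X-Y\|,\qquad\|[\log X,\log Y]\|\le a^{-2}\|[X,Y]\|.$$
Both bounds follow from $\log X=\int_0^\infty\{(1+u)^{-1}I-(X+uI)^{-1}\}\,du$. For the second, apply the identity $[X^{-1},Y^{-1}]=X^{-1}Y^{-1}[X,Y]Y^{-1}X^{-1}$ to the resolvents. We also use the product formula bound (Suzuki, 1985)
$$\|e^Xe^Y-e^{X+Y}\|\le\tfrac12\|[X,Y]\|\,e^{\|X\|+\|Y\|}.$$
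Applying this bound $M-1$ times and using (A.3) gives $\|A_m-\exp(\sum_l\log A_{ml})\|\lesssim\eta$. Take logarithms and sum over $m$:
$$\Big\|\log\Gamma-\sum_{m,l}\log(\mathcal P_m\mathcal P'_l\Gamma')\Big\|\lesssim\eta.$$
Exchanging the two systems gives
$$\Big\|\log\Gamma'-\sum_{m,l}\log(\mathcal P_m\mathcal P'_l\Gamma)\Big\|\lesssim\eta.$$
The two double sums differ by $\lesssim\epsilon$, because $\|\mathcal P_m\mathcal P'_lD\|\le\epsilon$. Hence $\|\log\Gamma-\log\Gamma'\|\lesssim\eta$. The matrix exponential is Lipschitz on bounded sets, so $\|D\|\lesssim\eta$. ∎

### B. Proof of Theorem 3.2

Write $\psi=s\log(ep/s)$. All losses in the theorem are bounded. In each part we may therefore assume that $n\ge4$ and that the stated ratio is at most one.

We use a standard consequence of Bernstein's inequality and a net of the sphere (see Vershynin, 2018, proof of Theorem 4.6.1). Consider $L$ possibly dependent matrices $W_j$, each of the form $N^{-1}\sum_{i\le N}a_ig_ig_i^T$. Within each sum, the weights $a_i$ are bounded and deterministic, and the $g_i$ are independent centered Gaussian vectors in $\mathbb R^k$ with bounded covariance. Then
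$$\mathrm E\max_j\|W_j-\mathrm EW_j\|^2\lesssim x+x^2,\qquad x=(k+\log L)/N.\tag{B.1}$$

**Part (i).** By Theorem 3.1 and (2.1),
$$\|\widehat\Sigma^{\rm vec}-\Sigma\|\lesssim\|\widehat\Sigma^{\rm vec}-\Sigma\|_{\rm loc}\le2\|S-\Sigma\|_{\rm loc}.$$
Apply (B.1) to the $\binom pd\le(eq)^d$ principal submatrices of size $d$, and to those of size at most two. This gives
$$\mathrm E\|S-\Sigma\|_{\rm loc}^2\lesssim\{d\log(eq)+\gamma^2\log(ep)\}/n.$$
If $q\ge d^{1/4}$, then $\gamma^2\log(ep)\le5d\log(eq)$. Otherwise $\gamma^2\log(ep)\le\sqrt d\log(ed^{5/4})\lesssim d$. This proves (i).

**The covariance when the array is retained.** Condition on labels for which both classes occur. Then $(n-2)S$ is Wishart with $n-2$ degrees of freedom and is independent of the class means. With $t_l=\operatorname{tr}(\Sigma_l)/p_l$, we have $\mathrm E\widehat\Sigma_m=\Sigma_m\prod_{l\ne m}t_l$. Diagonalizing $\bigotimes_{l\ne m}\Sigma_l$ shows that $\widehat\Sigma_m$ has the form in (B.1), with $k=p_m$ and $N=(n-2)p/p_m$.

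Also $\operatorname{tr}(S)/p=\operatorname{tr}(\widehat\Sigma_1)/p_1$, so replacing each $\widehat\Sigma_m$ by its mean turns $\widehat\Sigma^{\rm ten}$ into $\Sigma$. The formula is Lipschitz in a neighborhood of fixed radius around these means. Therefore
$$\mathrm E\min\{1,\|\widehat\Sigma^{\rm ten}-\Sigma\|^2\}\lesssim\sum_m\frac{p_m^2}{np}\lesssim\frac d{nq}.\tag{B.2}$$

**Parts (ii) and (iii).** By (B.2), and by part (i) with $n-2$ observations, it suffices to prove that for $\theta\in\mathcal G^*$ and either covariance estimate,
$$\mathcal E_\theta(\widehat C)\lesssim\psi/n+\mathrm E\min(1,\eta^2),\qquad\eta=\|\widehat\Sigma-\Sigma\|.\tag{B.3}$$
The event $\min_kn_k<c_\pi n/2$ has probability $\lesssim1/n$, and we discard it. Condition on the labels and on $S$. We may assume $\eta\le C_\lambda^{-M}/2$, since otherwise the bound is trivial. Then $\widehat\Sigma$ and its inverse have bounded norm. So do $B$ and $\delta$.

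The errors $\xi=\overline\delta-\delta$ and $\zeta=\overline\mu-\mu$ are centered Gaussian with covariances of norm $\lesssim1/n$. Define
$$\mathcal V=\bigcup_{|J|\le2s}\big(\mathbb R^J+\widehat\Sigma\,\mathbb R^J+\widehat\Sigma^{-1}\mathbb R^J\big),\qquad\omega=\sup_{v\in\mathcal V,\ \|v\|\le1}\big(|\langle v,\xi\rangle|+|\langle v,\zeta\rangle|\big).$$
The set $\mathcal V$ is a union of at most $\binom ps^2$ subspaces of dimension at most $6s$. Chi-square tail bounds give $\mathrm E\omega^2\lesssim\psi/n$.

For any $s$-sparse $u$ and any $v$, we have $\|H_s(v)-u\|\le2\max_{|J|\le2s}\|(v-u)_J\|$. If $\delta$ is sparse, the first candidate in (2.2) is thus within $2\omega$ of $\delta$. If $B$ is sparse, use
$$\widehat\Sigma^{-1}\overline\delta-B=\widehat\Sigma^{-1}(\Sigma-\widehat\Sigma)B+\widehat\Sigma^{-1}\xi$$
for the second candidate. In either case, one candidate $\delta^\circ$ satisfies $\|\delta^\circ-\delta\|\lesssim\eta+\omega$. The selection rule and $\widehat\delta-\delta^\circ\in\mathcal V$ give
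$$\|\widehat\delta-\delta\|^2\le\|\delta^\circ-\delta\|^2+2\omega\|\widehat\delta-\delta^\circ\|.$$
Hence $\|\widehat\delta-\delta\|\lesssim\eta+\omega$ and $\|\widehat B-B\|\lesssim\eta+\omega$.

Now condition on the whole training sample, and put $r=\eta+\omega+|n_1/n-\pi_1|$. We claim that the conditional excess risk is $\lesssim r^2$. We may assume that $r$ is below a small constant. Since $\widehat B\in\mathcal V$, the score error
$$e=\widehat\ell(Z)-\ell(Z)=\langle\widehat B-B,Z-\mu\rangle-\langle\widehat B,\zeta\rangle+\log\frac{n_2\pi_1}{n_1\pi_2}$$
has second moment $\lesssim r^2$ within each class. The excess risk is the expectation of $|\tanh(\ell/2)|$ over the set where the two rules disagree. It is therefore at most $\mathrm E\,|\ell|\,1\{|\ell|\le|e|\}$.

Within each class, $(\ell,e)$ is Gaussian, and $\ell$ has bounded mean and variance $\Delta^2$. Write $e=a\ell+e_0$ with $e_0$ independent of $\ell$. Then $|a|\lesssim r$ and $\mathrm Ee_0^2\lesssim r^2$. For small $r$, the event $|\ell|\le|e|$ implies $|\ell|\le2|e_0|$. The density of $\ell$ is bounded, so the last expectation is $\lesssim\mathrm Ee_0^2\lesssim r^2$. Averaging over the sample proves (B.3). ∎

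### C. Proof of Theorem 3.3

The following reduction is in the spirit of Azizyan, Singh and Wasserman (2013) and Cai and Zhang (2019). We need a version in which the covariances differ.

**Lemma C.1.** *Let $\theta,\theta'$ be Gaussian models with equal priors and class means $\mp\delta/2$ and $\mp\delta'/2$. Suppose that $\|\delta\|$, $\|\delta'\|$ and the eigenvalues of $\Sigma,\Sigma'$ lie in $[1/K,K]$, and that $\|\Sigma-\Sigma'\|_F\le K$. Let $\alpha\in(0,\pi)$ be the angle between $B$ and $B'$. Then every fixed rule $C$ satisfies*
$$\mathcal E_\theta(C)+\mathcal E_{\theta'}(C)\ge c_K\alpha^2,$$
*where $c_K>0$ depends only on $K$.*

*Proof.* Constants in this proof depend only on $K$. Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. The class densities under $\theta$ satisfy
$$|f_2(z)-f_1(z)|=2e^{-\Delta^2/8}\,|\sinh(\langle B,z\rangle/2)|\,\phi_\Sigma(z)\gtrsim|\langle B,z\rangle|\,\phi_\Sigma(z).$$
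The excess risk is half the integral of $|f_2-f_1|$ over the set where $C$ differs from the Bayes rule. Where the two Bayes rules disagree, $C$ differs from one of them. So the sum of the excess risks is
$$\gtrsim\int_{\langle B,z\rangle\langle B',z\rangle<0}\min(|\langle B,z\rangle|,|\langle B',z\rangle|)\,\min\{\phi_\Sigma(z),\phi_{\Sigma'}(z)\}\,dz.$$

Write $z=(u,v)$, with $u$ in the plane spanned by $B,B'$ and $v$ orthogonal to it. For $\|u\|\le1$, both marginal densities of $u$ are bounded below. The two conditional laws of $v$ have bounded means. Their precision matrices have eigenvalues in $[1/K,K]$ and Frobenius distance at most $\|\Sigma^{-1}-\Sigma'^{-1}\|_F\lesssim1$. Their Kullback–Leibler (KL) divergence is therefore bounded.

The inequality $\int\min(f,g)\ge\frac12e^{-{\rm KL}(f,g)}$ (Tsybakov, 2009, Lemma 2.6) now shows that $\int\min(\phi_\Sigma,\phi_{\Sigma'})\,dv\gtrsim1$. What remains is an integral over a double wedge of angle $\alpha$ in the unit disc, and it is $\gtrsim\alpha^2$. ∎

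**Packing.** Let $\mathcal A_1,\dots,\mathcal A_k$ each consist of $a\ge2$ signed coordinate vectors, with different sets using disjoint coordinates. Consider the vectors
$$w=bk^{-1/2}(v_1+\dots+v_k),\qquad v_i\in\mathcal A_i.\tag{C.1}$$
All have norm $b$. A Hamming ball of radius $k/8$ in $[a]^k$ has at most $(8ea)^{k/8}$ points. Greedy selection thus gives a set $\mathcal W$ of such vectors with
$$\log|\mathcal W|\ge0.3\,k\log a,\qquad b^2/4\le\|w-w'\|^2\le4b^2\quad(w\ne w').$$

**Testing.** Suppose that the data distributions indexed by $\mathcal W$ have pairwise KL divergence at most $\frac12\log|\mathcal W|$. Then every rule for identifying $w$ errs with probability at least $1/16$ for some $w$. This follows from Fano's inequality if $|\mathcal W|\ge16$, and from the inequality quoted in Lemma C.1 otherwise.

Each family below has equal priors, means $\mp\delta/2$ and $B=h(e_o\pm w)$. Here $h=C_\Delta$, and $e_o$ is a coordinate vector orthogonal to every $w$. We take $b\le1$ with $(1+b)^2\le C_\lambda$. Distinct discriminant tensors then make an angle of at least $\|w-w'\|/\sqrt2\gtrsim b$.

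Given a fitted rule, identify $w$ as the member of $\mathcal W$ under which the rule has the smallest excess risk. By Lemma C.1, an identification error forces a true excess risk $\gtrsim b^2$. The minimax excess risk is therefore $\gtrsim b^2$ whenever the divergence condition holds. Below, $c$ is a sufficiently small constant.

**Family 1: unknown mean difference.** Let $\Sigma=I$ and $\delta=h(e_o+w)$. Take $k=s-1$. Let each $\mathcal A_i$ contain both signs of $\lfloor(p-1)/k\rfloor$ coordinate vectors. These models lie in $\mathcal G$, and $\log|\mathcal W|\gtrsim\psi$. The divergences are $\lesssim nb^2$. We may take $b^2=c\min(1,\psi/n)$.

**Family 2: unknown factor.** Index the entries by $(i,j)$, where $i\in\{0,\dots,d-1\}$ is the level of mode 1 and $j\in[q]$ labels the fiber. Let $o=(0,1)$ and $\delta=he_o$. For $w\in\mathbb R^{d-1}$ with $\|w\|=b$, let the centered observation be
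$$X_{(i,j)}=g_{ij}\quad(i\ge1),\qquad X_{(0,j)}=g_{0j}+\sum_{i\ge1}w_ig_{ij},\tag{C.2}$$
with independent standard normal $g_{ij}$.

This is a TDA model in which $\Sigma_1=(I+e_0w^T)(I+e_0w^T)^T$ and the other factors are identities. The eigenvalues of $\Sigma_1$ lie in $[(1+b)^{-2},(1+b)^2]$. We have $\Delta=h$ and $B=h(e_o-w)$, with $w$ placed on the first fiber.

Take $k=d-1$ and $\mathcal A_i=\{\pm e_i\}$, so that $\log|\mathcal W|\gtrsim d$. The last $q-1$ fibers of $Z$ are independent of its label and its first fiber. We count them as training data and apply Lemma C.1 to the first fiber alone. Each fiber contributes $\|w-w'\|^2/2$ to the divergence, so the total is at most $2(n+1)qb^2$. We may take $b^2=c\min\{1,d/(nq)\}$. Together with Family 1, this proves (ii).

**Family 3: unknown arrangement.** Suppose $d\ge3$, and let $k=\lfloor(d-1)/2\rfloor$. Start from (C.2) with $w_i=bk^{-1/2}$ for $i\le k$ and $w_i=0$ otherwise. Call this model $\theta_0$. Its entries at levels $k+1,\dots,2k$ are independent of everything else.

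For each $i\le k$, either leave the entry $(i,1)$ in place or exchange it with one of the $q$ entries $(k+i,j)$. This permutation does not change the joint law of the entries other than $o$. Given those entries, the centered $X_o$ has law $N(\langle w,X\rangle,1)$, where now $w$ has the form (C.1) with
$$\mathcal A_i=\{e_{(i,1)}\}\cup\{e_{(k+i,j)}:j\in[q]\}.$$
These models lie in $\mathcal G^*$ and have $B=h(e_o-w)$. Also $\log|\mathcal W|\gtrsim d\log(eq)$.

Two covariances in the family differ by $e_o(w-w')^T+(w-w')e_o^T$. This matrix has operator norm $\|w-w'\|$ and Frobenius norm $\sqrt2\|w-w'\|$, so Lemma C.1 applies. The divergence between samples is $n\|w-w'\|^2/2$. We may take $b^2=c\min\{1,d\log(eq)/n\}$.

Together with Family 1 and (3.1), this proves (iii). The same family with zero means, and identification by the nearest covariance, proves (i).

Finally, if $d\le2$, then $p\le2^M$ and $d\log(eq)\lesssim1$. Part (iii) follows from Family 1. Part (i) follows by testing $I$ against $(1+cn^{-1/2})I$. ∎

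### D. Proof of Theorem 3.4

We combine a second moment bound with monotonicity in the sample size, a strategy related to that of Reeves, Xu and Zadik (2019) for sparse regression.

Take the model $\theta_0$ of Family 3 with the given $b$ and $h$. Let $P_w$ be the law of one labeled observation, with $w$ ranging over all $(q+1)^k$ vectors (C.1). Let $\overline P_j$ be the uniform mixture of the laws $P_w^{\otimes j}$. A vectorized classifier has the same error under every $P_w$, so its error under $\theta_0$ equals its error under $\overline P_{n+1}$.

Let $Q$ be obtained from $P_w$ by replacing the centered $X_o$ with an independent $N(0,1+b^2)$ variable. This law does not depend on $w$, and its Bayes error is $\Phi\{-h/(2\sqrt{1+b^2})\}$.

Put $\rho^2=b^2/(1+b^2)$, and let $\mathrm h_i$ be the orthonormal Hermite polynomials. With $X_o$ centered at its class mean, Mehler's formula gives
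$$\frac{dP_w}{dQ}=\sum_{i\ge0}\rho^i\,\mathrm h_i\Big(\frac{X_o}{\sqrt{1+b^2}}\Big)\,\mathrm h_i\Big(\frac{\langle w,X\rangle}b\Big).$$
Writing $r=\langle w,w'\rangle/b^2\in[0,1]$, we obtain
$$\mathrm E_Q\Big[\frac{dP_w}{dQ}\frac{dP_{w'}}{dQ}\Big]=\frac1{1-\rho^2r}\le(1+b^2)^r,$$
by convexity of $r\mapsto-\log(1-\rho^2r)$.

For independent uniform $w,w'$, the variable $kr$ is binomial with parameters $k$ and $1/(q+1)$. Let $K_j={\rm KL}(\overline P_j,Q^{\otimes j})$. By Jensen's inequality,
$$K_j\le\log\mathrm E(1+b^2)^{jr}=k\log\Big\{1+\frac{(1+b^2)^{j/k}-1}{q+1}\Big\}.$$
Let $N=\lfloor k\log q/\{4\log(1+b^2)\}\rfloor$, so that $N\ge n\ge1$. Then $K_{2N}\le k/\sqrt q$.

By the chain rule, $K_{j+1}-K_j={\rm KL}(\overline P_{j+1},\overline P_j\otimes Q)$. This is the mean divergence from $Q$ of the conditional law of one observation given $j$ others. It is nondecreasing in $j$, by exchangeability and convexity of the divergence. Therefore
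$${\rm KL}(\overline P_{n+1},\overline P_n\otimes Q)\le\frac{K_{2N}-K_N}N\le\frac{8\log(1+b^2)}{\sqrt q\,\log q}.$$
Under $\overline P_n\otimes Q$, the new observation is independent of the training sample, so no classifier beats the Bayes error of $Q$. Pinsker's inequality transfers this bound to $\overline P_{n+1}$ with the stated loss. ∎

## References

AZIZYAN, M., SINGH, A. and WASSERMAN, L. (2013). Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation. *Advances in Neural Information Processing Systems* **26**.

BATTEY, H. S. (2019). On sparsity scales and covariance matrix transformations. *Biometrika* **106** 605–617.

BICKEL, P. J. and LEVINA, E. (2008). Covariance regularization by thresholding. *The Annals of Statistics* **36** 2577–2604.

BRAKENSIEK, J. and DAVIES, S. (2022). Robust factorizations and colorings of tensor graphs. *arXiv:2207.08913*.

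CAI, T. and ZHANG, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *Journal of the Royal Statistical Society, Series B* **81** 675–705.

CHEN, E., HAN, Y. and LI, J. (2024). High-dimensional tensor classification with CP low-rank discriminant structure. *arXiv:2409.14397*.

DRESS, A. W. M. and SCHARLAU, R. (1987). Gated sets in metric spaces. *Aequationes Mathematicae* **34** 112–120.

EICHLER, M. (1952). Note zur Theorie der Kristallgitter. *Mathematische Annalen* **125** 51–55.

FAN, J. and FAN, Y. (2008). High-dimensional classification using features annealed independence rules. *The Annals of Statistics* **36** 2605–2637.

FRANKS, C., OLIVEIRA, R., RAMACHANDRAN, A. and WALTER, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. *arXiv:2110.07583*.

HAMMACK, R., IMRICH, W. and KLAVŽAR, S. (2011). *Handbook of Product Graphs*, 2nd ed. CRC Press.

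HE, H. and CHENG, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. *arXiv:2608.10488*.

HORN, R. A. and JOHNSON, C. R. (1991). *Topics in Matrix Analysis*. Cambridge University Press.

HU, W., SHEN, W., ZHOU, H. and KONG, D. (2020). Matrix linear discriminant analysis. *Technometrics* **62** 196–205.

LI, Q. and SCHONFELD, D. (2014). Multilinear discriminant analysis for higher-order tensor data classification. *IEEE Transactions on Pattern Analysis and Machine Intelligence* **36** 2524–2537.

LI, Z., ZHANG, Y. and ARORA, S. (2021). Why are convolutional nets more sample-efficient than fully-connected nets? *International Conference on Learning Representations*.

LINTON, O. B. and TANG, H. (2019). Estimation of the Kronecker covariance model by quadratic form. *arXiv:1906.08908*.

MAI, Q., ZOU, H. and YUAN, M. (2012). A direct approach to sparse discriminant analysis in ultra-high dimensions. *Biometrika* **99** 29–42.

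MCCORMACK, A. and HOFF, P. (2023). Information geometry and asymptotics for Kronecker covariances. *arXiv:2308.02260*.

MIN, K. and MAI, Q. Optimality in high-dimensional tensor discriminant analysis. Manuscript.

MOLSTAD, A. J. and ROTHMAN, A. J. (2019). A penalized likelihood method for classification with matrix-valued predictors. *Journal of Computational and Graphical Statistics* **28** 11–22.

NG, A. Y. (2004). Feature selection, L1 vs. L2 regularization, and rotational invariance. *International Conference on Machine Learning*.

PAN, Y., MAI, Q. and ZHANG, X. (2019). Covariate-adjusted tensor classification in high dimensions. *Journal of the American Statistical Association* **114** 1305–1319.

REEVES, G., XU, J. and ZADIK, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *Conference on Learning Theory*.

SUZUKI, M. (1985). Decomposition formulas of exponential operators and Lie exponentials with some applications to quantum mechanics and statistical physics. *Journal of Mathematical Physics* **26** 601–612.

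TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

ZHONG, W. and SUSLICK, K. S. (2015). Matrix discriminant analysis with application to colorimetric sensor array data. *Technometrics* **57** 524–534.
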